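# Certifying Explicit Generative Models via Stein Bridging with Polynomial-Size Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator can fool every small discriminator and still be far from the data. An energy model can fool every Stein critic and still weight the modes wrongly. Stein Bridging, proposed by Wu, Gao and Zha, trains the two together. We prove that its objective bounds the error of the explicit model even when all critics have polynomial size. We assume that the data density and a Lipschitz model energy are computed by small networks, and that the generator satisfies a Poincaré inequality, as Lipschitz generators with output noise do. The objective then bounds the error of the learned likelihood ratios. If the generator also puts some mass on a known reference density, the objective bounds the total variation error of a Metropolis sampler and of a normalized density estimator, both built from the energy alone. Critic sizes, running times and sample sizes are polynomial in the problem parameters. We assume no isoperimetry of the data or the energy, no bound on the number of modes, no invertibility of the generator, and no $L^2$ accuracy of any score. The main tool is a hybrid argument showing that the energy's Markov chain mixes as far as small tests can tell.

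## 1 Introduction

Explicit generative models describe a distribution by an energy, and implicit models describe it by a sampler. Both can be trained against a critic network, and in both cases a small loss can be misleading.

For implicit models, the obstacle is the capacity of the critic. A generator that memorizes polynomially many points fools all discriminators of a given size [2]. Under cryptographic assumptions, even a small generator can fool all polynomial-size Lipschitz discriminators while being far from the target [3]. For explicit models, the obstacle is locality. A Stein discrepancy sees only gradients of the energy, so it can be exponentially insensitive to the weights of separated modes [4, 5].

Wu, Gao and Zha [1] proposed to link the two models by a Stein discrepancy between the generator and the energy. They observed better mode recovery and better behavior on limited or contaminated data. Their regularization theorems use unrestricted generators and Wasserstein critics, and give no error bound. This leaves open whether two losses that fail separately can jointly guarantee that the distribution has been learned.

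We show that they can, provided the generator satisfies a Poincaré inequality. The inability of a Lipschitz generator to separate its modes is usually seen as a defect. Here it is what carries information between modes. For Lipschitz energies computed by small networks, our contributions are the following.

i) If no small Stein critic separates the generator from the energy, then the energy's Metropolis chain mixes to the generator's law against all small tests (Theorem 1). This is an analogue of Yao's next-bit theorem for energy models.

ii) If the data density is also computed by a small network, this computational statement becomes a statistical one. The objective bounds the error in likelihood ratios (Theorem 2). If the generator has a known reference component, it bounds total variation error with leading constant one (Theorem 3). Polynomially many data points suffice, and corrupting a fraction $\alpha$ of them costs $O(\alpha)$ (Corollary 1).

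iii) The objective can be made small on families with exponentially many modes. The guarantee fails without control of the Poincaré constant, and it does not extend to the generator itself (Section 5).

Appendix A discusses further related work.

## 2 Background

Throughout, $|\cdot|$ is the Euclidean norm, $C$ denotes sufficiently large universal constants, and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

**Networks and Tests.** A *network of size $r$* is a straight-line program with at most $r$ steps. Each step introduces a real constant, or applies one of $+,-,\times,\div,\exp,\mathbf 1\{a>b\}$ to inputs or earlier values. We set $a/0=0$. This includes ReLU and sigmoid networks. An *$r$-test* is an average $h=\mathbb E_\omega H_\omega$ of $[0,1]$-valued networks of size $r$. The value $r=\infty$ allows all measurable functions.

**Energy Model.** An energy $E:\mathbb R^d\to\mathbb R$ has *size $s$* if $e^{-E}$ is a network of size $s$. A distribution has *size $s$* if its density is such a network. We always take $s\ge d$. A normalizing constant is a single real number, so every distribution with a small energy has small size. None of our procedures needs to know this number.

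**Neural Distance.** As in [2], let
$$\mathcal D_r(P,Q)=\sup_H|\mathbb E_PH-\mathbb E_QH|,$$
where $H$ ranges over $[0,1]$-valued networks of size $r$. The same bound then holds for every $r$-test.

**Stein Discrepancy.** Let $Q$ have a positive, locally Lipschitz density $q$ with $\int|\nabla q|<\infty$. Define
$$\mathcal S_r(Q,E)=\sup_f\big|\mathbb E_Q[f\cdot(\nabla\log q+\nabla E)]\big|, \tag{1}$$
where $f:\mathbb R^d\to\mathbb R^d$ ranges over networks of size $r$ with $|f|\le1$. For smooth compactly supported $f$, integration by parts gives the familiar expression $|\mathbb E_Q[\operatorname{div}f-\nabla E\cdot f]|$.

**Poincaré Inequality.** We call $Q$ *$\Lambda$-connected* if
$$\operatorname{Var}_Qh\le\Lambda^2\,\mathbb E_Q|\nabla h|^2$$
for all bounded smooth $h$ with bounded gradient.

## 3 Model: Stein Bridging with Connected Generators

Let $P$ be the data distribution, and let $\nu(x)=(2\sigma)^{-d}e^{-\|x\|_1/\sigma}$. The generator outputs $X=G(z)+\xi$, where $\xi\sim\nu$ is independent of the latent variable $z$. We write $Q$ for the law of $X$. As in denoising score matching [13], the expectation in (1) equals
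$$\mathbb E\big[f(X)\cdot(\nabla E(X)-\operatorname{sign}(\xi)/\sigma)\big]. \tag{2}$$
It can therefore be estimated from generated samples, without knowing $q$ and without MCMC.

Fix $B\ge\sqrt d/\sigma$. A pair $(G,E)$ is **admissible** if $E$ is $B$-Lipschitz of size $s$ and $Q$ is $\Lambda$-connected. It is **$\delta$-anchored** if in addition $q\ge\delta\nu$, which holds when $G(z)=0$ with probability $\delta>0$. The size of $G$ is unrestricted. We study the objective
$$J_r(G,E)=\mathcal D_r(P,Q)+\lambda\,\mathcal S_r(Q,E). \tag{3}$$

Let $K$ be the lazy Metropolis kernel of $E$. With probability $1/2$ it stays at $x$. Otherwise it draws $v\sim\mathcal N(0,I/(B^2d))$ and moves to $x+v$ with probability $\min\{1,e^{E(x)-E(x+v)}\}$. The energy defines a sampler and a density estimator:
$$\rho_E=\nu K^T,\qquad \hat p_E(x)=\frac{e^{-E(x)}}{M}\sum_{i=1}^M\nu(X^i_T)\,e^{E(X^i_T)}. \tag{4}$$
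Here $X^1,\dots,X^M$ are independent chains started at $x$. By reversibility, $\mathbb E\hat p_E(x)$ is exactly the normalized density of $\rho_E$. This estimator is the constant-temperature case of reverse annealing [12]. Its accuracy is not automatic, and is part of what we prove.

**Remark 1.** Connectedness can be enforced by the architecture. If $z$ is standard Gaussian and $G$ is $L$-Lipschitz, the Gaussian and Laplace Poincaré inequalities and tensorization [20] give $\Lambda^2=L^2+4\sigma^2$.

**Remark 2.** The objective of [1] has a third, nonnegative term, the Stein discrepancy between $P$ and $E$. Our error bounds remain valid when it is added. That paper allows any sample-based distance in the first term. Its default choice, a Lipschitz critic, is covered by Proposition 3.

**Comparison with Existing Works.** Earlier guarantees from small discriminators either remain in the neural distance or need special generators. The guarantees for score-based models listed below assume $L^2$ accuracy, which amounts to defeating critics of unlimited size.

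| Work | Accuracy assumed | Main structural assumption | Conclusion |
|---|---|---|---|
| [2] | small discriminators | none | neural distance |
| [6] | small discriminators | data and generator in a special class, such as invertible networks | Wasserstein or KL |
| [7] | $L^2$ score | data have few isoperimetric components | sampling in TV |
| [8, 9] | $L^2$ scores at all noise levels | mild regularity | sampling, density estimation |
| Theorem 3 | small discriminators and small Stein critics | small data density, admissible anchored pair | sampling and density estimation in TV |

## 4 Theoretical Analysis

Given $\zeta\in(0,1)$, set
$$N=11\big(1+\Lambda B\sqrt{d+1}\big)^2,\qquad T=\lceil2N\log(1/\zeta)\rceil,\qquad \lambda=\frac{100N}{B\zeta^2}. \tag{5}$$
The proofs for this section are in Appendix B.

### 4.1 Mixing Against Small Tests

**Theorem 1.** *Let $(G,E)$ be admissible, and suppose $\lambda\,\mathcal S_{C(r+Ts)}(Q,E)\le1$. Then every $r$-test $h$ satisfies*
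$$\|K^Th-\mathbb E_Qh\|_{L^2(Q)}\le\zeta .$$
*If the pair is $\delta$-anchored, then also $\mathcal D_r(\rho_E,Q)\le\zeta/\sqrt\delta$.*

The chain belongs to the energy, while the Poincaré inequality belongs to the generator. The law $Q$ need not be close to any stationary law of $K$, and $e^{-E}$ need not be integrable.

The usual proof of variance decay uses stationarity only on the functions $K^th$ and $(K^th)^2$. Both are small tests. We show that a violation of stationarity on a small test yields a small Stein critic.

### 4.2 Mutual Compensation

We first show that the generator calibrates the energy across modes. Let $p$ be the data density, put $\phi=pe^E$, and define
$$\operatorname{Cal}(P,E)=\inf_{c>0}\mathbb E_P\big[1-\min\{\phi/c,\ c/\phi\}\big].$$
Suppose $\operatorname{Cal}(P,E)<t^2<1$. Then, for a single constant $c$, the function $ce^{-E}$ lies between $(1-t)p$ and $p/(1-t)$ outside a set of $P$-probability $t$. So energy differences give the correct log-likelihood ratios between typical points, including points in different modes.

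**Theorem 2.** *Let $P$ have size $s$, and let $r\ge CTs$. Every admissible pair satisfies*
$$\operatorname{Cal}(P,E)\le24\,J_r(G,E)+8\zeta .$$

Calibration does not determine $c$, and it does not exclude deep wells of $E$ where there are no data. With an anchor, the construction (4) overcomes both problems.

**Theorem 3 (main result).** *Let $P$ have size $s$, and let $\varepsilon\in(0,1)$. Take $\zeta=\delta\varepsilon^2$ in (5), $M=\lceil2/(\delta\varepsilon^3)\rceil$ and $r\ge CMTs$. Every admissible $\delta$-anchored pair satisfies*
$$\mathrm{TV}(P,\rho_E)\le J_r(G,E)+16\varepsilon,\qquad \mathbb E\int|\hat p_E-p|\,dx\le2J_r(G,E)+47\varepsilon .$$

The left-hand sides measure error against all events. The right-hand sides involve only critics of size polynomial in $s,\Lambda B,1/\delta$ and $1/\varepsilon$. The generator may be memorizing or pseudorandom, and its score may be far too complex for the critics to represent.

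### 4.3 Contaminated or Limited Data

Draw $n$ independent points from $P$, and let an adversary replace at most $\alpha n$ of them. Let $\hat J_r$ be (3) with $P$ replaced by the resulting empirical measure. The Stein term is unchanged, because it involves no data.

**Corollary 1.** *Use the parameters of Theorem 3, with $r$ finite. Let $P$ be arbitrary, let $P^*$ be any distribution of size $s$, and put*
$$\Delta_n=\alpha+C\sqrt{\frac{r^4+\log(1/\beta)}{n}} .$$
*With probability at least $1-\beta$, all admissible $\delta$-anchored pairs satisfy $|\hat J_r-J_r|\le\Delta_n$ and*
$$\mathrm{TV}(P,\rho_E)\le\hat J_r(G,E)+\Delta_n+2\,\mathrm{TV}(P,P^*)+16\varepsilon .$$

In particular, take a $\tau$-minimizer of $\hat J_r$ over any family of such pairs. Its error is at most $\inf J_r+\tau+2\Delta_n+2\,\mathrm{TV}(P,P^*)+16\varepsilon$. The capacity of the generator does not enter.

## 5 Further Discussions

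The proofs for this section are in Appendix C.

**Attaining a Small Objective.** The constraints on the generator are compatible with arbitrary multimodality. The next proposition uses standard smoothing and tempering ideas; compare [10].

**Proposition 1.** *Let $P$ be the law of $Y+\xi$, where $|Y|\le R$ and $\xi\sim\nu$ is independent of $Y$. Let $B=\sqrt d/\sigma$.*

*(a) For every $L\ge R$, some $L$-Lipschitz generator with Gaussian input has $\mathrm{TV}(P,Q)\le BR^2\sqrt d/L$.*

*(b) Let $\delta\le1/2$. Let $t$ be an independent variable that is $0$ with probability $\delta$, uniform on $[0,1]$ with probability $\delta$, and $1$ otherwise. The generator $tY$ has $q\ge\delta\nu$ and $\mathrm{TV}(P,Q)\le2\delta$. It is $\Lambda$-connected with $\Lambda^2=2\max\{R^2,4\sigma^2\}/\delta$.*

*(c) Suppose that, for each fixed $t\in[0,1]$, the law of $tY+\xi$ has size $s_0$. Take $\delta=\varepsilon\le1/2$ in Theorem 3. Then some admissible anchored pair has $J_\infty\le3\varepsilon$, with $s,T,M$ polynomial in $s_0,d,R/\sigma$ and $1/\varepsilon$.*

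In (a) and (b), the energy $-\log q$ is $B$-Lipschitz and has zero Stein discrepancy, though it need not be small. Part (c) applies, for example, to hidden Markov models on $\{\pm1\}^d$ with polynomially many states, by the forward recursion. These can have $2^d$ separated modes.

**What Cannot Be Improved.**

**Proposition 2.** *(a) Let $d=\sigma=1$. For every $R\ge1$ there are a distribution $P$ and a 1-Lipschitz energy $E$, both of constant size, such that the generator $Q=P$ has $\mathcal S_\infty(Q,E)\le2e^{-R}$, while $\operatorname{Cal}(P,E)\ge1/8$.*

*(b) Fix $\varepsilon\le1/2$. There are instances of Theorem 3, with all parameters polynomial in $d$, for which $J_r(G,E)\le4\varepsilon$ while $\mathrm{TV}(P,Q)\ge1-2\varepsilon-o(1)$ as $d\to\infty$.*

In (a), all three terms of the objective of [1] are exponentially small. So the bridge does not remove mode blindness when the generator is unrestricted. In (b), the generator is almost singular to the data, yet it certifies that $\rho_E$ is within $20\varepsilon$ of the data.

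**Wasserstein Critics.** Define $\mathcal W_r$ like $\mathcal D_r$, but using real-valued 1-Lipschitz networks of size $r$.

**Proposition 3.** *Suppose $P$ and $Q$ both have first absolute moment at most $m$, and weakly differentiable densities with $\int|\nabla p|\le B$ and $\int|\nabla q|\le B$. For $\varepsilon\in(0,1)$,*
$$\mathcal D_r(P,Q)\le\frac{8Bd^{3/2}}{\varepsilon^2}\,\mathcal W_{r'}(P,Q)+2\varepsilon,\qquad r'=r+Cd\log(2+mBd/\varepsilon^2).$$

Under these conditions, Theorems 2 and 3 hold for the neural Wasserstein objective with polynomial changes in the parameters.

## 6 Conclusions and Discussions

The two models in Stein Bridging supply different things. The generator supplies a Poincaré inequality, which lets a local critic check global mode weights. The energy supplies a computable likelihood, which turns indistinguishability into closeness in total variation.

**Limitations.** The theorems bound the error in terms of the objective. They do not show that gradient methods find the best critic or the best pair. The existence of a small energy with a small objective is an approximation question, which we settle only under the hypothesis of Proposition 1(c). The total variation guarantee concerns $\rho_E$, and we claim none for the Gibbs law of $E$. We use exact real arithmetic and have not optimized the polynomials.

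## A Literature Reviews

**Explicit Generative Models.** Neural Stein critics are used to train energies in [1, 14], and [15] gives generalization bounds for shallow critics. The generator approach to Stein's method turns Stein discrepancies into stronger metrics when the model's own diffusion mixes [16]. Theorem 1 takes its mixing from the sampling distribution instead, and keeps the critics small. Approximate stationarity without global mixing is studied in [17], in an information-theoretic form. Qin and Risteski [10] use tempering to obtain a polynomial Poincaré constant, and hence efficient annealed score matching, for well-specified Gaussian mixtures with a shared covariance.

**Implicit Generative Models.** Bai, Ma and Risteski [6] match discriminators to generator classes, using log-density ratios when the generators are invertible. The last step of our Theorem 3 is in the same spirit and uses Scheffé's test [18]. The main work here is to show that this test is a small network, although the generator's density is unavailable.

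**Hybrid Arguments.** Yao [11] showed that small next-bit predictors detect, up to polynomial losses, whatever small tests detect. That argument follows a fixed ordering of the coordinates. An energy model has no such ordering, so our argument follows the time steps of a Markov chain.

## B Proofs of Results in Section 4

We use two facts repeatedly. First, fixing the random choices in $t$ Metropolis steps gives a network of size $O(ts)$. So if $h$ is an $r$-test, then $K^th$ is an $O(r+ts)$-test. The same holds for $(K^th)^2$, by multiplying two independent runs.

Second, $K$ is reversible for the measure $e^{-E}dx$. For nonnegative $F$ and $F'$,
$$\int e^{-E}F\,K^TF'=\int e^{-E}F'\,K^TF. \tag{6}$$

### B.1 Proof of Theorem 1

**Lemma 1.** *Every $r$-test $h$ satisfies $|\mathbb E_Q[Kh-h]|\le\frac2B\,\mathcal S_{C(r+s)}(Q,E)$.*

*Proof.* By averaging, we may assume that $h$ is a network. Put $\psi=qe^E$ and $w(x,y)=\min\{e^{-E(x)},e^{-E(y)}\}$. By the symmetry of $w$ and of the proposal $v$,
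$$
\begin{aligned}
\mathbb E_Q[Kh-h]&=\tfrac12\mathbb E_v\int\psi(x)\,w(x,x+v)\,[h(x+v)-h(x)]\,dx\\
&=\tfrac12\mathbb E_v\int h(x)\,w(x,x+v)\,[\psi(x+v)-\psi(x)]\,dx .
\end{aligned}
$$
The function $\psi$ is locally Lipschitz, with $\nabla\psi=e^E(\nabla q+q\nabla E)$. For each $v$ and almost every $x$,
$$\psi(x+v)-\psi(x)=\int_0^1v\cdot\nabla\psi(x+\tau v)\,d\tau .$$
Substituting $y=x+\tau v$ gives
$$\mathbb E_Q[Kh-h]=\tfrac12\,\mathbb E_v\int_0^1\mathbb E_Q\big[f_{v,\tau}\cdot(\nabla\log q+\nabla E)\big]\,d\tau,$$
where
$$f_{v,\tau}(y)=v\,h(y-\tau v)\,w\big(y-\tau v,\ y+(1-\tau)v\big)\,e^{E(y)} .$$

For fixed $(v,\tau)$, this is a network of size $O(r+s)$. One of the two arguments of $w$ is within $|v|/2$ of $y$, so $|f_{v,\tau}|\le|v|e^{B|v|/2}$.

We have $\mathbb E|v|^2=B^{-2}$, and Gaussian concentration gives $\mathbb Ee^{B|v|}\le e^{1+1/(2d)}$. By Cauchy–Schwarz, $\mathbb E[|v|e^{B|v|/2}]\le e^{3/4}/B$. This justifies the exchanges of integrals. Dividing each $f_{v,\tau}$ by its bound and applying (1) proves the lemma. ∎

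**Lemma 2.** *Every measurable $h:\mathbb R^d\to[0,1]$ satisfies*
$$\mathbb E_Q\big[K(h^2)-(Kh)^2\big]\ge\operatorname{Var}_Q(h)/N .$$

*Proof.* Let $X'$ and $X''$ be independent steps from $x$. With probability $1/2$, exactly one of them makes a proposal. A proposal $v$ is accepted with probability at least $e^{-B|v|}$. Hence
$$K(h^2)(x)-(Kh)(x)^2=\tfrac12\mathbb E\big(h(X')-h(X'')\big)^2\ge\tfrac14\mathbb E_v\big[e^{-B|v|}(h(x+v)-h(x))^2\big].$$

Let $\eta=1/(B^2(d+1))$ and $v'\sim\mathcal N(0,\eta I)$. Define $\Gamma(x)=\mathbb E(h(x+v')-h(x))^2$. We have $B|v|\le\frac12+\frac12B^2|v|^2$ and $(d/(d+1))^{d/2}\ge e^{-1/2}$. Therefore $e^{-B|v|}$ times the density of $v$ is at least $e^{-1}$ times the density of $v'$. The last display is thus at least $\Gamma(x)/(4e)$.

Let $\bar h(x)=\mathbb Eh(x+v')$. Jensen's inequality gives $(h-\bar h)^2\le\Gamma$. Also,
$$\nabla\bar h(x)=\eta^{-1}\mathbb E\big[(h(x+v')-h(x))\,v'\big],$$
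so Cauchy–Schwarz in each unit direction gives $|\nabla\bar h|^2\le\Gamma/\eta$. Applying the Poincaré inequality to $\bar h$,
$$\sqrt{\operatorname{Var}_Qh}\le\|h-\bar h\|_{L^2(Q)}+\sqrt{\operatorname{Var}_Q\bar h}\le(1+\Lambda/\sqrt\eta)\sqrt{\mathbb E_Q\Gamma}.$$
The lemma follows because $4e<11$. ∎

*Proof of Theorem 1.* Put $h_t=K^th$ and $\kappa=2/(B\lambda)=\zeta^2/(50N)$. For $t<T$, Lemma 1 applied to $h_t$ and $h_t^2$ gives
$$|\mathbb E_Qh_{t+1}-\mathbb E_Qh_t|\le\kappa,\qquad \mathbb E_QK(h_t^2)\le\mathbb E_Qh_t^2+\kappa .$$
The means lie in $[0,1]$, so their squares differ by at most $2\kappa$. With Lemma 2, we obtain
$$
\begin{aligned}
\operatorname{Var}_Qh_{t+1}&\le\mathbb E_QK(h_t^2)-\tfrac1N\operatorname{Var}_Qh_t-(\mathbb E_Qh_{t+1})^2\\
&\le(1-\tfrac1N)\operatorname{Var}_Qh_t+3\kappa .
\end{aligned}
$$
Hence $\operatorname{Var}_Qh_T\le\frac14e^{-T/N}+3N\kappa$, and
$$\|h_T-\mathbb E_Qh\|_{L^2(Q)}\le\tfrac12e^{-T/(2N)}+\sqrt{3N\kappa}+T\kappa\le\tfrac\zeta2+\tfrac\zeta4+\tfrac\zeta{10}\le\zeta .$$
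If $\nu\le q/\delta$, then
$$|\mathbb E_{\rho_E}h-\mathbb E_Qh|\le\|h_T-\mathbb E_Qh\|_{L^2(\nu)}\le\zeta/\sqrt\delta .\qquad∎$$

### B.2 Proof of Theorem 2

If $\lambda\mathcal S_r(Q,E)>1$, the claim is trivial. Assume otherwise, and put $\Delta=3\mathcal D_r(P,Q)+\zeta$. For $[0,1]$-valued networks $a,b$ of size $O(s)$, define
$$I(a,b)=\mathbb E_P[a\,K^Tb]=\int e^{-E}\phi\,a\,K^Tb .$$
Replacing $P$ by $Q$ changes this by at most $\mathcal D_r(P,Q)$. By Theorem 1, then replacing $K^Tb$ by $\mathbb E_Qb$ changes it by at most $\zeta$. Returning from $Q$ to $P$ in both factors gives
$$|I(a,b)-\mathbb E_Pa\;\mathbb E_Pb|\le\Delta. \tag{7}$$

Let $c>0$ be a median of $\phi$ under $P$. The function $\phi$ is a network of size $O(s)$, and so are all the arguments of $I$ below.

*Upper tail.* Let $A=\{\phi>c\}$. Using $\phi\le c$ on $A^c$ and then (6),
$$I(\mathbf 1_{A^c},\mathbf 1_A)\le c\int e^{-E}\mathbf 1_A\,K^T\mathbf 1_{A^c}=I\big((c/\phi)\mathbf 1_A,\mathbf 1_{A^c}\big).$$
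Applying (7) to both ends gives $P(A^c)\,\mathbb E_P(1-c/\phi)_+\le2\Delta$.

*Lower tail.* Now let $A=\{\phi<c\}$. Using (6) and then $\phi\ge c$ on $A^c$,
$$I(\mathbf 1_A,\mathbf 1_{A^c})=\int e^{-E}\mathbf 1_{A^c}\,K^T(\phi\mathbf 1_A)\le I\big(\mathbf 1_{A^c},(\phi/c)\mathbf 1_A\big).$$
Applying (7) gives $P(A^c)\,\mathbb E_P(1-\phi/c)_+\le2\Delta$.

In both cases $P(A^c)\ge1/2$. Adding the two bounds gives $\operatorname{Cal}(P,E)\le8\Delta$. ∎

### B.3 Proof of Theorem 3

Put $g=\nu e^E$. By (6), $\rho_E$ has density $\rho=e^{-E}K^Tg=\mathbb E\hat p_E$. In particular $\mathbb E\int\hat p_E=1$, so both claims are trivial if $J_r>1$. Assume therefore that $\lambda\mathcal S_r(Q,E)\le1$. Theorem 1 then applies to all tests of size $O(MTs)$ used below.

*Step 1: truncating the weights.* Choose a quantile $\theta>0$ with
$$\nu(g>\theta)\le\varepsilon\le\nu(g\ge\theta).$$
Let $\bar g=\min\{g/\theta,1\}$, a network of size $O(s)$. Put $u=K^T\bar g$ and $\mu=\mathbb E_Q\bar g$. Anchoring and Theorem 1 give
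$$\mu\ge\delta\varepsilon,\qquad\|u-\mu\|_{L^2(Q)}\le\zeta\le\varepsilon\mu. \tag{8}$$

Let $\hat u(x)=M^{-1}\sum_i\bar g(X^i_T)$, using the chains in (4). Then $\mathbb E\hat u=u>0$. Since $0\le\bar g\le1$,
$$\mathbb E|\hat u-u|\le\min\{2u,\sqrt{u/M}\}. \tag{9}$$
Define $\bar\rho=\theta e^{-E}u\le\rho$ and $\bar p=\theta e^{-E}\hat u\le\hat p_E$. By (6),
$$\mathbb E\|\hat p_E-\bar p\|_1=\|\rho-\bar\rho\|_1=\int e^{-E}(g-\theta)_+\le\nu(g>\theta)\le\varepsilon. \tag{10}$$

*Step 2: $u$ is rarely small under $\rho$.* We cannot transfer (8) from $Q$ to $\rho$ directly, because these laws may be far apart. We transfer it through the $O(MTs)$-test
$$h(x)=\mathbb E\big(1-\hat u(x)/\mu\big)_+ .$$
By (8), (9) and $\mathbb E_Qu\le2\mu$,
$$\mathbb E_Qh\le\frac{\mathbb E_Q|u-\mu|}{\mu}+\frac{\mathbb E_Q\sqrt{u/M}}{\mu}\le\varepsilon+\sqrt{\frac{2}{\mu M}}\le2\varepsilon .$$
Theorem 1 gives $\mathbb E_\rho h\le2\varepsilon+\zeta/\sqrt\delta\le3\varepsilon$. By Jensen's inequality, $h\ge(1-u/\mu)_+$. Therefore
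$$\rho(u<\mu/2)\le6\varepsilon .$$

*Step 3: accuracy of the estimator.* By (9), the ratio $\mathbb E|\hat u-u|/u$ is at most $\varepsilon$ where $u\ge\mu/2$, and at most $2$ elsewhere. Hence
$$\mathbb E\|\bar p-\bar\rho\|_1=\int\bar\rho\;\frac{\mathbb E|\hat u-u|}{u}\le13\varepsilon .$$
Together with (10), this gives
$$\mathbb E\|\hat p_E-\rho\|_1\le15\varepsilon. \tag{11}$$

*Step 4: a small Scheffé test.* Let $H=\mathbf 1\{p>\hat p_E\}$. Checking the two values of $H$ shows that, pointwise,
$$(p-\rho)_+\le H\,(p-\rho)+|\hat p_E-\rho| .$$
Since $p$ has size $s$, the function $h'=\mathbb EH$ is an $O(MTs)$-test. Integrate, take expectations, and use (11) and Theorem 1:
$$
\begin{aligned}
\mathrm{TV}(P,\rho_E)&\le(\mathbb E_Ph'-\mathbb E_Qh')+(\mathbb E_Qh'-\mathbb E_\rho h')+15\varepsilon\\
&\le\mathcal D_r(P,Q)+16\varepsilon .
\end{aligned}
$$
Finally, $\mathbb E\|\hat p_E-p\|_1\le15\varepsilon+2\,\mathrm{TV}(P,\rho_E)\le2J_r+47\varepsilon$. ∎

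### B.4 Proof of Corollary 1

We use [19, Theorem 8.14]. Consider a class of Boolean functions with $W$ real parameters, computed by a fixed program with at most $t$ arithmetic operations, exponentials and comparisons. Its VC dimension is $O(t^2W^2)$.

For each network wiring of size $r$, the sets $\{H>a\}$ therefore have VC dimension $O(r^4)$. There are $e^{O(r\log r)}$ wirings. Apply the VC uniform deviation bound [18], take a union bound over wirings, and integrate over $a\in[0,1]$. With probability at least $1-\beta$, the clean empirical measure is within $\Delta_n-\alpha$ of $P$ in $\mathcal D_r$. Corruption adds at most $\alpha$, so $|\hat J_r-J_r|\le\Delta_n$.

Replacing $P$ by $P^*$ increases $J_r$ by at most $\mathrm{TV}(P,P^*)$. Apply Theorem 3 to $P^*$ and use the triangle inequality. ∎

## C Proofs of Results in Section 5

### C.1 Proof of Proposition 1

For every $a\in\mathbb R^d$,
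$$\|\nu(\cdot-a)-\nu\|_1\le B|a|,\qquad\|\nabla\nu(\cdot-a)-\nabla\nu\|_1\le2B^2|a|. \tag{12}$$
The first bound follows from $|\nabla\nu|\le B\nu$. For the second, write $\nabla\nu=-\sigma^{-1}\operatorname{sign}(x)\,\nu$. Shifting the factor $\nu$ costs at most $B^2|a|$. The $i$th sign changes with $\nu$-probability at most $|a_i|/(2\sigma)$, so shifting the signs costs at most $\|a\|_1/\sigma^2\le B^2|a|$.

(a) Let $Z,Z'$ be independent standard Gaussian vectors in $\mathbb R^d$. By Brenier's theorem [21], there is a convex $\varphi$ such that $\nabla\varphi(Z)$ has the law of $Y$. In particular $|\nabla\varphi|\le R$ almost everywhere. Put $\vartheta=R/L$ and
$$G(z)=\mathbb E\nabla\varphi(z\cos\vartheta+Z'\sin\vartheta).$$
Gaussian integration by parts shows that $G$ is Lipschitz with constant $R\cot\vartheta\le L$.

For smooth $\varphi$, differentiate along the rotation, as in the Maurey–Pisier argument. Since $\nabla^2\varphi\succeq0$,
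$$\mathbb E|\nabla\varphi(Z)-G(Z)|\le\vartheta\,\mathbb E|\nabla^2\varphi(Z)Z'|\le\vartheta\,\mathbb E\Delta\varphi(Z)=\vartheta\,\mathbb E[Z\cdot\nabla\varphi(Z)]\le\vartheta R\sqrt d .$$
Mollification and dominated convergence extend the bound to general $\varphi$. The claim follows from (12).

(b) The anchoring and total variation claims are immediate. For $t\in[0,1]$,
$$\big(h(tY+\xi)-\mathbb E_\nu h\big)^2\le2R^2\int_0^1|\nabla h(\tau Y+\xi)|^2d\tau+2\big(h(\xi)-\mathbb E_\nu h\big)^2 .$$
Take expectations and use $\operatorname{Var}_\nu h\le4\sigma^2\mathbb E_\nu|\nabla h|^2$. The two resulting gradient terms are integrals against the two components of $Q$ of weight $\delta$. This gives the stated $\Lambda$.

(c) Use the generator from (b). Let $q_k$ be the density obtained by rounding $t$ to a multiple of $1/k$, and let $E=-\log q_k$. This energy is $B$-Lipschitz and has size $O(ks_0)$. By (12),
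$$\mathcal S_\infty(Q,E)\le\|\nabla q-\nabla q_k\|_1+B\|q-q_k\|_1\le3B^2R/k .$$
The weight $\lambda$ in (5) does not depend on $s$. We may therefore take $k=\lceil3\lambda B^2R/\varepsilon\rceil$, which gives $J_\infty\le3\varepsilon$. ∎

### C.2 Proof of Proposition 2

(a) Take
$$p=\tfrac12\nu(\cdot-R)+\tfrac12\nu(\cdot+R),\qquad e^{-E}=\tfrac34\nu(\cdot-R)+\tfrac14\nu(\cdot+R).$$
On $[-R,R]$ we have $p=\frac12e^{-R}\cosh x$ and $1/\phi=1+\frac12\tanh x$. On each of the two remaining half-lines, $\phi$ is constant. Thus
$$\mathcal S_\infty(P,E)=\int p\,|(\log\phi)'|\le\tfrac12e^{-R}\int_{\mathbb R}\operatorname{sech}x\,dx\le2e^{-R}.$$
Each half-line has probability at least $1/4$, and the two values of $\phi$ there differ by a factor of at least $2$. The function $t\mapsto1-e^{-|t|}$ is subadditive, so $\operatorname{Cal}(P,E)\ge\frac14\cdot\frac12$.

(b) We use the sampling argument of [2]. Let $Y$ be uniform on $\{\pm1\}^d$ and let $\sigma=1/d$. Take the pair from Proposition 1(c), with generator law $Q$, and the smallest $r$ allowed by Theorem 3. Replace the law of $Y$ in the generator by the empirical law of $n$ independent copies. Call the new output law $Q'$. By Proposition 1(b), it is connected and anchored with the same constants.

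By Jensen's inequality, the expected uniform deviations of $Q'$ from $Q$ are at most those of $n$ independent copies of $(X,\xi)$. The VC bound in B.4 gives
$$\mathbb E\,\mathcal D_r(Q,Q')\le Cr^2/\sqrt n .$$
The integrand in (2) is a sum of $d$ terms. Each is a $[-1,1]$-valued network times a fixed function bounded by $2B$. Symmetrization and contraction give
$$\mathbb E\,|\mathcal S_r(Q',E)-\mathcal S_r(Q,E)|\le CdBr^2/\sqrt n .$$
So for some polynomial $n$ and some choice of the points, the new pair has $J_r\le4\varepsilon$.

Let $A$ be the union of the orthants containing these points. Then $P(A)\le n2^{-d}$, whereas $Q'(A)\ge(1-2\varepsilon)(1-de^{-d})$. ∎

### C.3 Proof of Proposition 3

Let $H$ be a $[0,1]$-valued network of size $r$. Take a uniformly shifted cubic grid of side $\ell=\varepsilon/(B\sqrt d)$, and let $c(x)$ be the center of the cell containing $x$. Put $\tau=\ell\varepsilon/(8d)$. On cells that meet $[-4m/\varepsilon,4m/\varepsilon]^d$, define
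$$\tilde H(x)=H(c(x))\,\min\{1,\operatorname{dist}(x,\text{cell boundary})/\tau\},$$
and set $\tilde H=0$ elsewhere. This function vanishes on all cell boundaries, so it is globally $1/\tau$-Lipschitz. Binary search in each coordinate computes $\tau\tilde H$ with size $r'$.

Let $X$ have law $P$ or $Q$. The offset $c(X)-X$ is uniform on a cube and independent of $X$. Replacing $H(X)$ by $H(c(X))$ therefore changes the mean by at most $B\ell\sqrt d/4=\varepsilon/4$. The boundary factor differs from $1$ with probability at most $2d\tau/\ell=\varepsilon/4$. By Markov's inequality, the discarded cells have probability at most $\varepsilon/4$.

Averaging over the shift gives
$$|\mathbb E_PH-\mathbb E_QH|\le\tau^{-1}\mathcal W_{r'}(P,Q)+\tfrac32\varepsilon ,$$
and $\tau^{-1}=8Bd^{3/2}/\varepsilon^2$. ∎
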